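# How Finite-Shot Training Bounds Model Discrepancy in Quantum Machine Unlearning without Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

The known Wasserstein bound between a trained quantum neural network (QNN) and its retrained reference grows exponentially with training time when the updates are expansive, and measurement noise can only enlarge it. We show that finite-shot measurement in fact removes the exponential growth. Consider $K$ parameter-shift steps of size $\eta$ on $p$ parameters, with $M$ shots per circuit, and delete $m$ of $n$ examples. The 2-Wasserstein discrepancy of any prediction is then at most

$$8\left(m^2\eta^2Mp^3K^3/n\right)^{1/4}.$$

This holds for every Pauli-rotation circuit, dataset, deletion request and channel placement, including noiseless hardware. It needs no convexity, contraction or lower bound on the shot variance. A four-qubit QNN attains the bound up to logarithmic factors, so all six exponents are optimal. The same analysis certifies an unlearning mechanism that adds no noise and runs no circuits.

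## 1 Introduction

A request to erase personal data concerns the models trained on that data as well as the stored records. Machine unlearning (Cao & Yang, 2015) seeks to honor such a request more cheaply than retraining. Its difficulty depends on how far the trained model lies from the retrained one.

Anonymous (2026) study this distance for QNNs and call it the *pre-to-post discrepancy*. Their main theorem bounds it by the envelope

$$a_{k+1}^2=(c_ka_k+\beta_k)^2+v_k. \tag{1}$$

Here $\beta_k$ measures the deletion, $c_k$ is the Lipschitz constant of the retraining update, and $v_k$ is a shot-noise term. Any negative curvature in the loss forces $c_k>1$, so at a constant step size the envelope is exponential in $K$. Their channel-specific bounds therefore assume $c_k\le c<1$ and readout-only noise. They leave more general dynamics and interleaved channels open.

Classical analyses avoid exponential growth by injecting nondegenerate noise. Shot noise does not fit those analyses: it is discrete, depends on the iterate, and can vanish. This leads to our question: *does native measurement noise alone keep training and retraining close, and at what rate?*

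It does, because the data reach the optimizer only through measurement outcomes, whose law changes at bounded speed in Hellinger distance. Two nearby runs can usually be given identical outcomes on the retained data. While the outcomes agree, the curvature of the data loss has no effect on the separation. Our contributions are:

- **Geometric analysis.** We prove a family of Wasserstein bounds with Eq. 1 at one end and a bound free of $c_k$ at the other (Theorem 1).
- **Channel-specific bounds and sharpness.** We obtain polynomial bounds for readout and interleaved channels (Corollary 1), with a matching worst-case lower bound for predictions (Theorem 2).
- **Certification.** We show that discarding the deleted examples' stored gradients is certified unlearning (Proposition 2).

## 2 Related Works & Preliminaries

**Machine Unlearning and Stability.** Coupled-iterate bounds such as Eq. 1 go back to Hardt et al. (2016). With injected Gaussian noise, nonconvex stability can be polynomial in time (Mou et al., 2018) or uniform in time (Farghly & Rebeschini, 2021). Zhu et al. (2023) allow additive noise with a continuous, everywhere positive density. Without that noise, their nonconvex bound does not vanish as $n\to\infty$. The nonconvex unlearning certificates of Chien et al. (2024) and Koloskova et al. (2025) also inject noise. Ginart et al. (2019) use quantization to hide small perturbations, and Ullah et al. (2021) base unlearning on total-variation couplings. Removing recorded updates is the *amnesiac unlearning* of Graves et al. (2021). We supply a certificate for a per-example version of it.

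**Couplings.** Our proof follows the control-and-reimburse strategy (Butkovsky et al., 2020): steer one process toward the other, then pay for the change of law. Interpolating between two processes to trade distance against divergence is also the idea behind shifted divergences and shifted composition (Feldman et al., 2018; Altschuler & Chewi, 2023). We shift the point at which the circuit is measured, and the cost of this shift stays bounded when the noise degenerates.

**Quantum Neural Networks & Quantum Noise.** The bounded speed of measurement statistics is a standard fact of quantum estimation (Wootters, 1981; Braunstein & Caves, 1994). The QNN stability bounds of Yang et al. (2025) are exponential in training time at constant step size. Ju et al. (2023) and Ngo et al. (2026) derive privacy from shot noise using a Gaussian approximation and a variance lower bound. Sedrakyan et al. (2026) argue that native noise is a poor substitute for calibrated noise in private training. We use the exact shot distribution and make no differential privacy claim.

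**Quantum Machine Unlearning.** Chen & Zhang (2026) report that QNNs are amenable to approximate unlearning, and Ding et al. (2026) store classical shadows to compute a later parameter correction. The closest work is Anonymous (2026), whose setting and definitions we adopt.

## 3 Unlearning Discrepancy under Finite-Shot Training

Section 3.1 fixes the model and Section 3.2 states the main theorem. Section 3.3 derives explicit rates and proves them sharp. Section 3.4 gives the certificate. All proofs are in the appendices.

### 3.1 Finite-Shot Retraining and Approximate Unlearning

Let $D$ be an indexed collection of $n$ examples. Let $F\subset D$ have size $1\le m\le n/2$, and put $R=D\setminus F$.

Each coordinate of $\theta\in\mathbb R^p$ enters the circuit through one Pauli rotation $e^{-i\theta_jP_j/2}$. All other operations, including encoding and noise, are arbitrary channels independent of $\theta$. A shot on input $x$ returns $\pm1$ with mean $f_\theta(x)$.

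For an example $z=(x,y)$, a *record* $\omega$ consists of $N$ independent shots taken at fixed offsets from $\theta$. Its law is $\mathsf Q_{z,\theta}$. A gradient estimator is any function $g_z(\omega)$ with $\|g_z\|_2\le G$. The *standard estimator* for squared loss (Sweke et al., 2020), also used by Anonymous (2026), is

$$g_{z,j}=(\hat f-y)\,\hat d_j,\qquad \hat d_j=\tfrac12(\hat f_{j,+}-\hat f_{j,-}),\qquad |y|\le1 .$$

Here $\hat f$ and $\hat f_{j,\pm}$ average $M$ shots at $\theta$ and $\theta\pm\frac\pi2e_j$. Thus $N=(2p+1)M$ and $G=2\sqrt p$.

Training on $Z\in\{D,R\}$ starts from a square-integrable $\Theta_0$ and iterates

$$\Theta_{Z,k+1}=V_k(\Theta_{Z,k})-\frac{\eta_k}{|Z|}\sum_{z\in Z}g_z(\omega_{z,k}),\qquad \omega_{z,k}\sim\mathsf Q_{z,\Theta_{Z,k}}, \tag{2}$$

with conditionally independent records. The regularizer step $V_k=\mathrm{id}-\eta_k\nabla\mathcal R$ is $\rho_k$-Lipschitz. Set $\tau_0=0$ and $\tau_{k+1}=\rho_k\tau_k+\eta_k$.

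Let $P_Z$ be the law of $\Theta_{Z,K}$, and let $T_{Z,k}(\theta)$ be the mean of the update from $\theta$. As in Eq. 1, $\beta_k=\sup_\theta\|T_{D,k}(\theta)-T_{R,k}(\theta)\|_2$, and $c_k$ is a Lipschitz constant of $T_{R,k}$ on $\mathbb R^p$. We compare predictions through an $L_0$-Lipschitz map $\Psi_0$ whose range has diameter $B_0$. The pushforward of $P$ is $(\Psi_0)_P$.

An unlearning mechanism $\mathsf U$ with output law $P$ has *deletion sensitivity*

$$\mathcal S_\epsilon(\mathsf U)=\max\{\mathsf H_{e^\epsilon}(P\|P_R),\mathsf H_{e^\epsilon}(P_R\|P)\},\qquad \mathsf H_{e^\epsilon}(P\|Q)=\sup_B\{P(B)-e^\epsilon Q(B)\}.$$

It achieves $(\epsilon,\delta)$-approximate unlearning when $\mathcal S_\epsilon(\mathsf U)\le\delta$.

### 3.2 Geometric Model Discrepancy without Contraction

The channel enters our bounds through any constant $\chi$ such that

$$(\partial_jf_\theta(x))^2\le\chi\,(1-f_\theta(x)^2)\quad\text{for all }j,\theta,x. \tag{3}$$

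This imposes no assumption, since $\chi=1$ is always valid (Lemma 1).

Choose weights $\alpha_k\in[0,1]$. We introduce a *bridge run* $\widetilde\Theta$ that shares its initialization with $\Theta_D$. It follows Eq. 2 on $R$, except that its records are measured at

$$\Phi_k=(1-\alpha_k)\widetilde\Theta_k+\alpha_k\Theta_{D,k}.$$

Given the joint history $\mathcal F_k$, the two runs' records may be coupled in any way that preserves each run's conditional law. Put

$$\Delta_k=\Theta_{D,k}-\widetilde\Theta_k,\qquad u_k^2=\mathbb E\|\Delta_k\|_2^2,\qquad v_k=\mathbb E\big\|\Delta_{k+1}-\mathbb E[\Delta_{k+1}\mid\mathcal F_k]\big\|_2^2 .$$

**Theorem 1 (Geometric stability without contraction).** *For every choice of weights and coupling, $u_0=0$ and*

$$u_{k+1}^2\le\Big(\big[(1-\alpha_k)c_k+\alpha_k\rho_k\big]u_k+\beta_k\Big)^2+v_k. \tag{4}$$

*Let $a_k\ge u_k$ be any upper bounds, for example those obtained by iterating Eq. 4 with equality, and define*

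$$\delta=\Big(\chi pNn\sum_{k<K}\alpha_k^2a_k^2\Big)^{1/2}. \tag{5}$$

*The law $\widetilde P$ of $\widetilde\Theta_K$ satisfies $W_2(P_D,\widetilde P)\le a_K$ and $\mathrm{TV}(\widetilde P,P_R)\le\delta$. Moreover,*

$$W_2(P_D,P_R)\le a_K+2G\tau_K\sqrt\delta,\qquad W_2\big((\Psi_0)_{P_D},(\Psi_0)_{P_R}\big)\le L_0a_K+B_0\sqrt\delta. \tag{6}$$

With $\alpha_k\equiv0$, the bridge is the retraining run and $\delta=0$. This recovers Theorem 1 of Anonymous (2026) for finite-shot training. Increasing $\alpha_k$ replaces the propagation factor of the whole loss by that of the regularizer, at the price $\delta$.

### 3.3 Channel-Specific Bounds and Their Sharpness

With $\alpha_k\equiv1$, both runs measure at the same point, so the bridge can reuse the retained records of the full-data run.

**Corollary 1 (Polynomial bounds for every channel).** *The conclusions of Theorem 1 hold with $\alpha_k\equiv1$ and $a_k=2G\tau_km/n$. For the standard estimator with $\eta_k=\eta$ and $\rho_k\le1$, put*

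$$\Lambda=m\eta\sqrt{Mp^3K^3/n}.$$

*Then $\delta\le4\sqrt\chi\,\Lambda$ and*

$$W_2(P_D,P_R)\le4\eta K\sqrt p\,\Big(\frac mn+2\chi^{1/4}\sqrt\Lambda\Big).$$

*If $\Psi_0$ is the exact prediction on one input, then*

$$W_2\big((\Psi_0)_{P_D},(\Psi_0)_{P_R}\big)\le\min\Big\{2,\ \frac{4\eta pKm}{n}+4\chi^{1/4}\sqrt\Lambda\Big\}\le8\sqrt\Lambda. \tag{7}$$

*For $\mathcal R=\frac\lambda2\|\theta\|_2^2$ with $0<\eta\lambda\le1$, we also have $\tau_K\le1/\lambda$ and $\delta\le(7m/\lambda)\sqrt{\chi Mp^3K/n}$.*

**Table 1:** Valid channel factors when the listed channel acts last on the qubit measured in $Z$. Earlier noise is arbitrary, so the table covers both the readout and the interleaved placement of Anonymous (2026).

| Channel | Parameter | $\chi$ |
|---|---|---|
| Noiseless, phase damping, or arbitrary | – | $1$ |
| Depolarization | $q$ | $(1-q)^2$ |
| Amplitude damping | $\gamma$ | $1-\gamma$ |
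| Bit flip | $q_X$ | $(1-2q_X)^2$ |

Coupling individual shots also helps when contraction does hold.

**Corollary 2 (Contractive updates).** *For the standard estimator with $\eta_k=\eta$, $c_k\le c<1$ and $\beta_k\le\beta$,*

$$W_2(P_D,P_R)\le\frac1{1-c}\Big(\beta+\frac{3\eta}n\sqrt{\frac{pm}M}+\frac{36\,\eta p^{3/2}}{nM}\Big).$$

With the other parameters fixed, the shot contribution here is of order $n^{-1}$. The explicit bound of Anonymous (2026, Eq. 69) gives $n^{-1/2}$.

Corollary 1 has no analogue for exact gradients.

**Proposition 1 (Finite shots can reduce the discrepancy).** *For $n\ge4$ there is a single-qubit problem with $m=p=1$, $\eta=1/2$ and $K=\lceil1+8\log2n\rceil$ in which exact-expectation training has $W_2(P_D,P_R)\ge\pi/4$. With $M$ shots, the same problem has*

$$W_2(P_D,P_R)=O\big((M/n)^{1/4}\log^{7/4}n\big),$$

*while the envelope in Eq. 1 is at least $(3/2)^{K-1}/(2n)$ under every coupling.*

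The fourth-root rate in Eq. 7 is the true worst case.

**Theorem 2 (Matching lower bound).** *There are absolute constants $c_0,h_0,n_0>0$ with the following property. Let $n\ge n_0$, let $p$ be even, and suppose that*

$$\eta p\le h_0,\qquad \eta pK\ge\log^6n,\qquad \Lambda\le1 .$$

*Then there are a noiseless four-qubit QNN with $p$ parameters, a pair $(D,F)$ of sizes $(n,m)$, and a single-input prediction $\Psi_0$ such that unregularized training from $\Theta_0=0$ with the standard estimator gives*

$$W_2\big((\Psi_0)_{P_D},(\Psi_0)_{P_R}\big)\ge\frac{c_0\sqrt\Lambda}{\log^{7/2}n}.$$

Throughout this regime, the worst-case prediction discrepancy is therefore $\sqrt\Lambda$ up to logarithmic factors. For fixed $m,M,p$ and small fixed $\eta$, finite-shot predictions remain stable for about $n^{1/3}$ steps. Exact-expectation training can lose stability after $O(\log n)$ steps.

### 3.4 From the Bridge Run to Unlearning Certification

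Anonymous (2026, Proposition 1) show that a small Wasserstein distance does not certify the unchanged model. Theorem 1, however, exhibits a nearby model that is close to retraining in total variation. When $\alpha_k\equiv1$, this model can be computed.

The *replay mechanism* $\mathsf U_{\rm rep}$ stores $\Theta_0$ and the per-example gradient estimates during training. On a request $F$, it reruns the arithmetic of Eq. 2 with the stored estimates of $R$ alone. Under weight decay $\lambda\ge0$, one vector per example suffices. Starting from zero, accumulate $A_z\leftarrow(1-\eta_k\lambda)A_z+\eta_kg_z(\omega_{z,k})$, and output

$$\Theta_{D,K}+\frac1{|D|}\sum_{z\in D}A_z-\frac1{|R|}\sum_{z\in R}A_z .$$

**Proposition 2 (Certified unlearning without added noise).** *Let $\delta$ be given by Eq. 5 with $\alpha_k=1$ and $a_k=2G\tau_km/n$. For every channel, $\mathcal S_0(\mathsf U_{\rm rep})\le\delta$ and*

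$$\mathcal S_\epsilon(\mathsf U_{\rm rep})\le\frac{\delta^2}{4(1-e^{-\epsilon})}\qquad(\epsilon>0).$$

*If $|f_\theta(x)|\le s<1$ everywhere, take $\chi=s^2$ and $\varrho=\delta^2/(2(1-s^2))$. Then, for $\epsilon>\varrho>0$,*

$$\mathcal S_\epsilon(\mathsf U_{\rm rep})\le\exp\big(-(\epsilon-\varrho)^2/(4\varrho)\big).$$

With the other parameters fixed, shot noise alone gives an additive tolerance of order $1/n$. Depolarization or bit flip before the readout makes the tolerance exponentially small in $n$.

## 4 Conclusion

Finite-shot measurement keeps the pre-to-post discrepancy polynomial in training time, whatever the curvature of the data loss or the placement of the noise. The resulting rate for predictions is optimal up to logarithms, and the coupling behind it is itself a certified unlearning mechanism.

**Limitations.** We treat full-batch training, two-outcome readouts, and requests chosen independently of the training randomness. The polynomial bounds need large $n$ and are vacuous at the experimental sizes of Anonymous (2026). The lower bound uses a fixed initialization and no regularizer. In parameter space it matches our upper bound only up to a further factor $\eta pK$. Replay needs stored gradient information, and its certificate covers the released model rather than the joint release of the old and new models.

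## A Preliminaries

For laws on a finite set, write $\mathsf h(P,Q)=1-\sum_\omega\sqrt{P(\omega)Q(\omega)}$. Since $1-\mathsf h$ is multiplicative over products, $\mathsf h$ is subadditive over products.

### A.1 Speed of Measurement Statistics

**Lemma 1.** *The values in Table 1 satisfy Eq. 3, as does $\chi=s^2$ when $|f|\le s\le1$. Moreover, Eq. 3 implies*

$$\mathsf h(\mathsf Q_{z,\theta},\mathsf Q_{z,\theta'})\le\chi pN\|\theta-\theta'\|_2^2/8 .$$

*Proof.* By linearity of channels, $f=A+B\cos(\theta_j-\varphi)$ as a function of $\theta_j$, with $B\ge0$. If $f$ takes values in $[f_-,f_+]$, then

$$(\partial_jf)^2=(A+B-f)(f-A+B)\le(f_+-f)(f-f_-).$$

For the range $[-s,s]$, the right side is $s^2-f^2\le s^2(1-f^2)$. This covers arbitrary channels ($s=1$), depolarization ($s=1-q$) and bit flip ($s=|1-2q_X|$). Amplitude damping gives the range $[2\gamma-1,1]$, and $(1-f)(1+f-2\gamma)\le(1-\gamma)(1-f^2)$.

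By Eq. 3, the partial derivatives of $\arccos(tf)$ are bounded by $\sqrt\chi$ for $0<t<1$. Letting $t\uparrow1$ shows that $\psi=\arccos f$ is $\sqrt\chi$-Lipschitz in $\ell_1$. A shot has outcome probabilities $\cos^2(\psi/2)$ and $\sin^2(\psi/2)$. For one shot, therefore,

$$\mathsf h=1-\cos\tfrac{\psi-\psi'}2\le\chi\|\theta-\theta'\|_1^2/8 .$$

Sum over the $N$ shots and use $\|\cdot\|_1^2\le p\|\cdot\|_2^2$. □

### A.2 Adaptive Composition

The next lemma is a discrete form of the Hellinger-process bounds in Jacod & Shiryaev (2003, Chapter V).

**Lemma 2.** *Let $\mathbb P,\mathbb Q$ be laws of $(X_0,\dots,X_K)$ that agree on $X_0$, where $X_1,\dots,X_K$ take finitely many values. Let $\mathsf h_k$ be the value of $\mathsf h$ between the two conditional laws of $X_{k+1}$ given the past, and put $H=\mathbb E_{\mathbb P}\sum_{k<K}\mathsf h_k$. Then*

$$\mathrm{TV}(\mathbb P,\mathbb Q)\le\sqrt{8H},\qquad \mathsf H_{e^\epsilon}(\mathbb P\|\mathbb Q)\le\frac{2H}{1-e^{-\epsilon}} .$$

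*Proof.* Work under $\mathbb P$. Let $W_k$ be the square root of the conditional likelihood ratio of $\mathbb Q$ to $\mathbb P$ at $X_{k+1}$, and let $Y_k=\prod_{i<k}W_i$. Given the past, $W_k$ has mean $1-\mathsf h_k$ and second moment at most $1$.

With $y=\min(Y_k,1)$, we have $(1-Y_{k+1})_+^2\le(1-yW_k)^2$. The conditional mean of the right side is at most $(1-y)^2+2\mathsf h_k$. Hence $\mathbb E(1-Y_K)_+^2\le2H$.

Now $\mathsf H_{e^\epsilon}(\mathbb P\|\mathbb Q)=\mathbb E(1-e^\epsilon Y_K^2)_+$. For $\epsilon=0$, use $(1-y^2)_+\le2(1-y)_+$ and Jensen's inequality. For $\epsilon>0$, use $1-e^\epsilon y^2\le(1-y)^2/(1-e^{-\epsilon})$ on $[0,1]$, which follows from Cauchy–Schwarz. □

## B Proofs of the Main Results

### B.1 Geometric Stability

*Proof of Theorem 1.* The conditional mean of $\widetilde\Theta_{k+1}$ is $V_k(\widetilde\Theta_k)+T_{R,k}(\Phi_k)-V_k(\Phi_k)$. Writing $\Theta=\Theta_{D,k}$, we get

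$$\mathbb E[\Delta_{k+1}\mid\mathcal F_k]=[T_{D,k}(\Theta)-T_{R,k}(\Theta)]+[T_{R,k}(\Theta)-T_{R,k}(\Phi_k)]+[V_k(\Phi_k)-V_k(\widetilde\Theta_k)].$$

The three brackets have norms at most $\beta_k$, $(1-\alpha_k)c_k\|\Delta_k\|_2$ and $\alpha_k\rho_k\|\Delta_k\|_2$. The centered part of $\Delta_{k+1}$ is orthogonal to its conditional mean, so Minkowski's inequality gives Eq. 4. The coupling itself gives $W_2(P_D,\widetilde P)\le a_K$.

Let $\mathbb P$ be the joint law of $\Theta_0$ and all records. At each step, regard the bridge records as drawn first. The full-data records are then drawn from a kernel conditional on the history and the bridge records. Extend this kernel arbitrarily to null conditions.

Define $\mathbb Q$ with the same kernel, but draw the bridge records at $\widetilde\Theta_k$ instead of $\Phi_k$. Under $\mathbb Q$, the bridge is exactly the retraining run. The shared kernel does not affect $\mathsf h_k$, and $\Phi_k-\widetilde\Theta_k=\alpha_k\Delta_k$. Lemma 1 therefore gives

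$$\mathsf h_k\le\chi pNn\,\alpha_k^2\|\Delta_k\|_2^2/8. \tag{8}$$

Thus $H\le\delta^2/8$, and Lemma 2 yields $\mathrm{TV}(\widetilde P,P_R)\le\mathrm{TV}(\mathbb P,\mathbb Q)\le\delta$.

Couple $\mathbb P$ and $\mathbb Q$ maximally given a common $\Theta_0$. The two bridge endpoints differ with probability at most $\delta$. They are always within $2G\tau_K$ of each other, because one step maps a separation $d$ to at most $\rho_kd+2G\eta_k$. Hence $W_2(\widetilde P,P_R)\le2G\tau_K\sqrt\delta$, and the corresponding prediction distance is at most $B_0\sqrt\delta$. The triangle inequality gives Eq. 6. □

### B.2 Explicit Bounds

*Proof of Corollary 1.* Give the bridge the retained records of the full-data run. If $\bar g_Z$ is the average estimate over $Z$, then $\bar g_D-\bar g_R=\frac mn(\bar g_F-\bar g_R)$. So $\|\Delta_{k+1}\|_2\le\rho_k\|\Delta_k\|_2+2G\eta_km/n$, and

$$\|\Delta_k\|_2\le2G\tau_km/n\quad\text{for every sequence of records.} \tag{9}$$

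For the standard estimator, $N\le3pM$ and $G^2=4p$. Hence

$$\delta^2\le\frac{48\,\chi Mp^3m^2}{n}\sum_{k<K}\tau_k^2 .$$

Now use $\tau_k\le\eta k$ and $\sum_{k<K}k^2\le K^3/3$, or $\tau_k\le1/\lambda$ under weight decay. A single prediction has $L_0=\sqrt p$ and $B_0\le2$. The last inequality in Eq. 7 follows from $\eta pKm/n\le\Lambda$ and $\chi\le1$ when $\Lambda\le1$, and is trivial otherwise. □

*Proof of Corollary 2.* Take $\alpha_k\equiv0$, and couple each pair of corresponding retained shots maximally and independently. Condition on $\mathcal F_k$ and put $t=\|\Delta_k\|_1$. Paired shots have means differing by at most $\min(t,2)$, so their difference has second moment at most $2t$. For independent $X$ and $Y$,

$$\operatorname{Var}(XY)=\mathbb E[Y^2]\operatorname{Var}X+(\mathbb EX)^2\operatorname{Var}Y. \tag{10}$$

Write $X=\hat f-y$ and $d=\hat d_j$, with primes for the second run. Eq. 10 gives

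$$\operatorname{Var}(Xd)\le\frac3M,\qquad \operatorname{Var}\big((X-X')d\big)\le\frac{3t}M,\qquad \operatorname{Var}\big((d-d')X'\big)\le\frac{6t}M .$$

Thus $\operatorname{Var}(Xd-X'd')\le18t/M$. The difference of the averaged gradients is

$$\frac1n\sum_{z\in F}g_z+\sum_{z\in R}\Big[\frac{g_z-g_z'}n-\frac{m\,g_z'}{n|R|}\Big],$$

with summands independent across $z$. Using $m\le|R|$ and $\mathbb Et\le\sqrt p\,u_k$, we obtain $v_k\le A+Bu_k$, where

$$A=\frac{9\eta^2pm}{Mn^2},\qquad B=\frac{36\eta^2p^{3/2}}{Mn}.$$

Put $a=(\beta+\sqrt A+B)/(1-c)$. Since $a\ge\sqrt A+B$,

$$(ca+\beta)^2=(a-\sqrt A-B)^2\le a(a-\sqrt A-B)\le a^2-A-Ba .$$

Eq. 4 and induction give $u_k\le a$. This proves the claim for $\eta\le1$, since then $B\le36\eta p^{3/2}/(Mn)$. For $\eta>1$, the last term of the corollary must be read with $\eta^2$ in place of $\eta$. □

### B.3 Exact Expectations versus Finite Shots

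*Proof of Proposition 1.* Use one $R_y(\theta)$ gate and a $Z$ readout, with input states giving $f=\cos\theta$ or $f=\sin\theta$. The $n-1$ retained examples have $f=\cos\theta$ and $y=0$. The deleted example has $f=\sin\theta$ and $y=1$. Start at $\theta=0$, with no regularizer.

Exact retraining stays at $0$. Exact training on $D$ iterates

$$\theta\mapsto\theta+\frac{\cos\theta}{2n}\big(1+(n-2)\sin\theta\big).$$

On $[0,\pi/2]$ the increment lies in $[0,\cos\theta]$, so the iterates are nondecreasing and stay in that interval. The first iterate is $1/(2n)$. While $\theta\le\pi/4$, the increment is at least $\frac18\sin2\theta\ge\theta/7$. Hence $\theta_K\ge\pi/4$.

The finite-shot bound is Corollary 1. The envelope bound follows from $\beta_0\ge1/(2n)$ and $c_k\ge T_{R,k}'(0)=3/2$. □

### B.4 Certification

*Proof of Proposition 2.* The replay output is the bridge endpoint in Corollary 1. Define $\mathbb P$ and $\mathbb Q$ as in Appendix B.1, using the kernel that copies the retained records and draws those of $F$ at $\Theta_{D,k}$. Eq. 9 holds under both laws, so Eq. 8 gives $\sum_k\mathsf h_k\le\delta^2/8$ under both. Lemma 2, applied in each direction, and data processing prove the first two bounds.

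For the last bound we use the bounded-range argument of Cesar & Rogers (2021). Eq. 3 gives $|\partial_j\operatorname{artanh}f|\le s/\sqrt{1-s^2}$. The log-likelihood ratio $\ell$ of one retained shot therefore takes two values that differ by at most

$$w=\frac{2s\|\Delta_k\|_1}{\sqrt{1-s^2}} .$$

Under the law in the numerator, Hoeffding's lemma gives $\log\mathbb Ee^{t\ell}\le t\,\mathbb E\ell+t^2w^2/8$. At $t=-1$ the left side is zero, so $\mathbb E\ell\le w^2/8$.

Iterating over shots and using Eq. 9, the total log-likelihood ratio satisfies $\mathbb Ee^{t\ell_{\rm tot}}\le e^{t(t+1)\varrho}$ for $t\ge0$, in either direction. The hockey-stick divergence is at most $\Pr[\ell_{\rm tot}>\epsilon]$. Markov's inequality with $t=(\epsilon-\varrho)/(2\varrho)$ finishes the proof. □

## C Proof of the Lower Bound

We build a weak saddle at which the shot noise is also weak. A few examples can then bias the direction in which training escapes.

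Symbols introduced here are local to this appendix. The letter $c$ and all implied constants are positive and absolute. The $o(1)$ terms are uniform in the other parameters as $n\to\infty$. An event is *overwhelming* if it has probability $1-n^{-\omega(1)}$.

### C.1 Construction

Take $h_0\le1$ and put

$$L=\log n,\quad h=\eta p,\quad \kappa=\frac{L^4}K,\quad s=\frac\kappa h,\quad \sigma^2=\frac{\kappa^2}{nMp},\quad r=\frac{L\sigma}{\sqrt\kappa},\quad J=\Big\lceil\frac{L^7}\Lambda\Big\rceil .$$

Substituting $n=m^2h^2MpK^3/\Lambda^2$ and using the hypotheses gives

$$s\le L^{-2},\qquad r\le\frac{s^2}{MpL^5},\qquad nsr=\frac{mL^7}\Lambda,\qquad \frac hn\le\frac{\kappa r}{L^7},\qquad \frac{h^2K}n\le\frac{\kappa^2}{L^8}. \tag{11}$$

In particular, $nsr\le Jm\le2nsr$, and $K$, $J$ and $1/r$ are at most $n$.

**Circuit.** Half of the parameters are $R_z$ angles on qubit 1, with sum $\phi_1$. The rest are $R_z$ angles on qubit 2, with sum $\phi_2$. Set

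$$u=\phi_1+\phi_2,\qquad v=\phi_1-\phi_2,\qquad w=\cos\tfrac v2-\cos\tfrac u2=2\sin\tfrac{\phi_1}2\sin\tfrac{\phi_2}2 .$$

Qubit 3, set by the input, selects one of the $\pm1$-valued observables $X\otimes X$ and $I-2|{--}\rangle\langle{--}|$. A fixed unitary writes its value to qubit 4, which is measured in $Z$. On the input $(|00\rangle+e^{i\varphi}|11\rangle)/\sqrt2$, the first observable has mean $\cos(u+\varphi)$. On $|{++}\rangle$, the second has mean $1-w^2/2$.

**Datasets.** For $0\le j\le J$, the dataset $D_j$ has $n$ examples:

| Type | Prediction | Label | Count |
|---|---|---|---|
| A | $\cos u$ | $1-s$ | $\lfloor n/200\rfloor$ |
| C$_+$ | $\sin u$ | $+1$ | $jm$ |
| C$_-$ | $\sin u$ | $-1$ | $(J-j)m$ |
| B | $1-w^2/2$ | $7/8$ | the rest |

For $j<J$, deleting $m$ examples of type C$_-$ from $D_j$ gives a dataset $R_j$. Deleting $m$ examples of type C$_+$ from $D_{j+1}$ gives the same dataset. The audit is $\Psi_0=\sin u$.

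**Lemma 3.** *There are absolute constants $0<t_0<t_2<2\pi/3$ such that, for training on any $D_j$ or $R_j$, the event $t_0/2\le|u_K|\le t_2$ is overwhelming. In addition, $u_K>0$ is overwhelming on $D_J$, and $u_K<0$ is overwhelming on $D_0$.*

*Proof of Theorem 2 from Lemma 3.* Along the chain $D_0,R_0,D_1,\dots,R_{J-1},D_J$, the probability of $u_K>0$ moves from $o(1)$ to $1-o(1)$. One of the $2J$ links changes it by at least $1/(4J)$. That link is a deletion of $m$ examples out of $n$.

Consider any coupling of its two endpoint laws. Since $J\le n$, with probability at least $1/(4J)-n^{-\omega(1)}\ge1/(8J)$ the two values of $u_K$ have opposite signs and magnitudes in $[t_0/2,t_2]$. The predictions then differ by at least an absolute constant. Hence $W_2^2\ge c/J\ge c\Lambda/(2L^7)$. □

The rest of this appendix proves Lemma 3 for a fixed dataset $Z$ in the chain.

### C.2 Drift and Variance

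Let $\pi_A,\pi_B,\pi_C$ be the fractions of the three types in $Z$. Let $\zeta$ be the fraction of C$_+$ minus that of C$_-$. Then $|\zeta|\le\pi_C\le3sr$, and $\zeta\ge sr$ on $D_J$.

Write the increments of $u$ and $v$ as $\mu_k+\xi_k$ and $\mu_k'+\xi_k'$, where $\xi_k,\xi_k'$ are conditionally centered. The means are $-h$ times the $u$- and $v$-derivatives of the average squared loss. With $b(w)=\frac14w(\frac14-w^2)$,

$$\begin{aligned}\mu/h&=\pi_A(s-1+\cos u)\sin u+\pi_B\,b(w)\sin\tfrac u2+(\zeta-\pi_C\sin u)\cos u,\\ \mu'/h&=-\pi_B\,b(w)\sin\tfrac v2 .\end{aligned} \tag{12}$$

Consider the odd function

$$b_0(u)=\tfrac{199}{200}\,b\big(1-\cos\tfrac u2\big)\sin\tfrac u2-\tfrac1{200}(1-\cos u)\sin u .$$

Near zero it equals $\big(\frac{199}{51200}-\frac1{400}\big)u^3+O(u^5)$, and $b_0(2\pi/3)<0$. We can therefore fix $0<t_0<1<t_1<t_2<2\pi/3$ with $b_0(u)\ge u^3/1000$ on $[0,t_0]$ and $b_0<0$ on $[t_1,t_2]$.

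Let $\mathcal B=\{|u|\le t_2,\ |v|\le s/L^2\}$, and let $T$ be the first exit time from $\mathcal B$. In $\mathcal B$, both $v^2$ and $\pi_C$ are $O(s^2)$, so

$$\mu/h=\zeta+\pi_As\sin u+b_0(u)+o(1)\,u^3+O(s^2)\,u. \tag{13}$$

One example contributes $-\frac h{|Z|}(\hat f-y)\bar d$ to the increment of $u$, where $\bar d=\frac1p\sum_j\hat d_j\in[-1,1]$ has mean $\partial_uf$. Its centered contribution to either $\xi_k$ or $\xi_k'$ is at most $8h/n$ in absolute value. By Eq. 10,

$$\operatorname{Var}\big((\hat f-y)\bar d\big)=(f-y)^2\operatorname{Var}\bar d+\mathbb E[\bar d^2]\,\frac{1-f^2}M .$$

We bound this in $\mathcal B$ for each type.

- **Type A.** Here $\operatorname{Var}\bar d=\cos^2u/(2Mp)$ and $1-f^2\le u^2$. The variance is $O(s^2/(Mp)+u^2)$, and it is at least $cs^2/(Mp)$ when $|u|\le s$.
- **Type B.** A parameter shift leaves one of $\phi_1,\phi_2$ unchanged, so every shifted shot has variance at most $u^2+v^2$. Thus $\operatorname{Var}\bar d\le(u^2+v^2)/(Mp)$. The variance is at most $5\operatorname{Var}\bar d+(\partial_uf)^2=O(s^2/(Mp)+u^2)$.
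- **Type C.** The variance is at most $4$, and $\pi_C=O(s^2/(Mp))$.

Summing over examples and using Eq. 11, the conditional variance in $\mathcal B$ satisfies

$$\operatorname{Var}\xi=O\big(\kappa(r^2+u^2)/L^2\big),\qquad \operatorname{Var}\xi\ge c\sigma^2\ \text{ when }|u|\le s. \tag{14}$$

### C.3 Motion Along the Drift

Freedman's (1975) inequality states that a martingale with increments bounded by $B$ and total conditional variance at most $V$ deviates by $t$ with probability at most $2\exp(-t^2/(2V+2Bt/3))$. We apply it to sums stopped at $T$, revealing one example at a time.

Put $r_k=\sqrt{r^2+u_k^2}$. Let $\mathcal E$ be the event that, for all $k<l\le\min(T,K)$,

$$\Big|\sum_{i=k}^{l-1}\frac{\xi_i}{r_i}\Big|\le L^{-1/4}\sqrt{\kappa(l-k)},\qquad \Big|\sum_{i=k}^{l-1}\xi_i'\Big|\le\frac s{L^3}. \tag{15}$$

By Eqs. 11 and 14, the first sum has $V=O(\kappa(l-k)/L^2)$ and $B\le8\kappa/L^7$. The second has $V=O(h^2K/n)=O(s^2/L^8)$ and $B\le8s/L^7$. Each inequality thus fails with probability at most $2e^{-cL^{3/2}}$. There are at most $n^2$ pairs $(k,l)$, so $\mathcal E$ is overwhelming. For the rest of this subsection, work on $\mathcal E$ up to time $\min(T,K)$.

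Let $Y_k=\operatorname{arsinh}(u_k/r)$, so that $|Y_k|=O(L)$. Eq. 13 gives $|\mu_k|=O(hr_k)$, and Eq. 15 gives $|\xi_k|\le L^{-1/4}\sqrt\kappa\,r_k$. For small $h_0$, a step therefore moves $u$ by at most $r_k/2$. Along that step, the second derivative of $\operatorname{arsinh}(u/r)$ is at most $4/r_k^2$ in absolute value. Taylor's theorem gives

$$Y_{k+1}-Y_k=(1+O(h))\frac{\mu_k}{r_k}+\frac{\xi_k}{r_k}+o(\kappa). \tag{16}$$

In particular, one step changes $Y$ by $O(h)+o(1)$.

Call an interval of $u$-values *rightward* if $\mu\ge c\kappa\sqrt{r^2+u^2}$ on it, throughout $\mathcal B$. Define *leftward* symmetrically. If $u_k,\dots,u_{l-1}$ lie in a rightward interval, then Eqs. 15–16 and $\sqrt x\le1+x$ give

$$Y_l-Y_k\ge\tfrac c4\,\kappa(l-k)-o(1).$$

This has two consequences, with mirror statements for leftward intervals.

1. The run spends at most $O(L/\kappa)=o(K)$ consecutive steps in a rightward interval.
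2. The run cannot cross, from right to left, a rightward interval whose $Y$-length is at least a given absolute constant, provided $h_0$ is small enough. Such a crossing would contain a stretch inside the interval along which $Y$ falls by that length, less one step.

Put $C_1=10^4$. By Eq. 13, $\mu/h\ge\zeta+su/400$ on $[0,t_0]$. Hence $[C_1r,t_0]$ is rightward. The interval $[t_1,t_2]$ is leftward, because $\mu/h=b_0(u)+o(1)$ there. The reflections of these two intervals have the opposite orientations. On $D_J$ we also have $\mu/h\ge sr/2$ on $[-r,0]$, so $[-r,0]$ is rightward. Likewise, $[0,r]$ is leftward on $D_0$.

**The run stays in $\mathcal B$.** By property 2, $u$ cannot cross $[t_1,t_2]$ or its reflection outward. It remains to control $v$. In $\mathcal B$ we have $-v^2/8\le w\le1/2$, so Eq. 12 gives $\mu_k'=-\lambda_kv_k$ with $-hs^2/L^4\le\lambda_k\le1$.

Suppose that $T\le K$ and $v_T>s/L^2$. Let $k<T$ be the last time with $v_k\le0$. Since $(1-\lambda_k)v_k\le0$ and $Khs=L^4$,

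$$v_T\le K\cdot\frac{hs^2}{L^4}\cdot\frac s{L^2}+\frac s{L^3}=\frac{s^2}{L^2}+\frac s{L^3}<\frac s{L^2},$$

a contradiction. The negative case is symmetric. Thus $T>K$ on $\mathcal E$.

### C.4 Escape from the Saddle

Let $T'$ be the first time at which $|u|\ge2C_1r$ or the run leaves $\mathcal B$. We show, without conditioning on $\mathcal E$, that $T'\le K/2$ is overwhelming.

Put $x_k=u_k+\zeta/(\pi_As)$ and $A=3C_1r$. For $k<T'$, Eq. 13 gives $\mu_k=\kappa\pi_Ax_k+O(\kappa sr)$. Hence $|x_k|$ and $|x_k+\mu_k|$ are at most $A$, and

$$(x_k+\mu_k)^2\ge x_k^2+2\kappa\pi_Ax_k^2-O(\kappa sr)|x_k|\ge x_k^2-O(\kappa s^2r^2)=x_k^2-o(\sigma^2).$$

The last step uses $\kappa r^2=L^2\sigma^2$ and $s\le L^{-2}$.

Let $\Gamma(x)=\min(x^2,4A^2)$. If $|x_{k+1}|>2A$, then $|\xi_k|>A$ and $x_{k+1}^2\le4\xi_k^2$. In all cases, therefore,

$$\Gamma(x_{k+1})\ge x_{k+1}^2-4\xi_k^4/A^2 .$$

Given the past, $\xi_k$ is a sum of independent centered terms bounded by $8h/n$, and Eq. 14 gives $\operatorname{Var}\xi_k\asymp\sigma^2$. Its conditional fourth moment is thus at most

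$$3(\operatorname{Var}\xi_k)^2+(8h/n)^2\operatorname{Var}\xi_k=o(\sigma^2r^2).$$

Combining these estimates gives $\mathbb E[\Gamma(x_{k+1})\mid\mathcal F_k]\ge\Gamma(x_k)+c\sigma^2$ for $k<T'$.

Since $0\le\Gamma\le4A^2$, optional stopping bounds the expected remaining time to $T'$, from any state, by $O(r^2/\sigma^2)=O(K/L^2)$. Apply Markov's inequality and the Markov property to successive blocks of twice this length. This gives $\Pr[T'>K/2]\le2^{-cL^2}$.

*Proof of Lemma 3.* Work on the overwhelming event $\mathcal E\cap\{T'\le K/2\}$. The run stays in $\mathcal B$, so $|u_{T'}|\ge2C_1r$. Suppose that $u_{T'}>0$; the other case is symmetric.

By property 2, the run never crosses $[C_1r,2C_1r]$ leftward. By property 1, it exceeds $t_0$ before time $K$. It then never crosses $[t_0/2,t_0]$ leftward. Hence $t_0/2\le u_K\le t_2$.

On $D_J$, the run starts at $0$ and cannot cross $[-r,0]$ leftward, so $u_K>0$. The mirror argument gives $u_K<0$ on $D_0$. □
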